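# Forcing Cooperation on Patient Opponents in Discounted Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperation enforcing strategy, in the sense of Li and Hao, lets one player of a repeated public goods game make full cooperation the best outcome for each opponent. It need not make cooperation their only equilibrium. We ask when some strategy does. Consider the infinitely repeated game with $n\ge3$ players, multiplication factor $1<r<n$, perfect monitoring, and a discount factor below but close to one. We prove that a committed player can make permanent full cooperation the only subgame perfect outcome if and only if $r\le n/(n-2)$. For $n\ge4$ this excludes the whole range $r>n/2$ in which enforcing strategies exist. A coordinated team of $m$ committed players fails if $m<n(r-1)/(2r)$. It succeeds if $m>n(r-1)/(2r)$, however the opponents are partitioned into alliances. Apart from the boundary case, these results follow from a comparison of two stage payoffs that applies to symmetric $n$-player prisoner's dilemmas in general.

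## Introduction

The designer of a multi-agent system often controls a few of its agents, while the rest pursue their own interests. When the agents face a social dilemma repeatedly, cooperation can be an equilibrium, but so can many inefficient patterns of play (Fudenberg and Maskin 1986). The designer would like to program her agents so that the inefficient equilibria disappear.

The public goods game (PGG) is the standard model of such a dilemma. Each of $n$ players may contribute one unit to a pot, which is multiplied by $r\in(1,n)$ and shared equally. For $r>n/2$, Li and Hao (2019) constructed memory-one *cooperation enforcing* strategies. Against such a strategy, no opponent reaches the payoff of mutual cooperation unless everybody cooperates in the long run. The opponents then agree on which outcome is best, but they must still coordinate on it. Grim Trigger is cooperation enforcing, for example, yet two or more opponents who always defect against it are in equilibrium. Li and Hao also saw cooperation collapse when two independent learners faced an enforcing strategy. This suggests a question: can a committed player make cooperation the *only* equilibrium outcome?

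In this work we call such a strategy *cooperation forcing*, and we determine when one exists against patient opponents who discount the future. Let a leader control $m$ players of a symmetric prisoner's dilemma, and call the others followers. Let $F$ be the payoff the followers get by free riding on the leader's players. Let $S$ be the best average payoff they can produce without her help.

- If $S<F$, a finite-state strategy forces cooperation, for every partition of the followers into alliances (Theorem 1).
- If $S>F$, no strategy forces cooperation. The followers have one strategy profile that is an equilibrium against *every* strategy of the leader and pays each of them barely more than $F$ (Theorem 2).

We also settle the tie $S=F$ for a single leader in the PGG. This gives the exact condition $r\le n/(n-2)$.

Three features of these results stand out. First, the condition is an upper bound on $r$. A productive public good lets the followers reward and punish each other by more than the leader can offset. In a group of ten, one committed player suffices at $r=1.2$, whereas five are needed at $r=6$.

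Second, the results give an equilibrium meaning to a known threshold from the theory of equalizer and zero-determinant strategies (Boerlijst, Nowak, and Sigmund 1997; Press and Dyson 2012). Pan et al. (2015) and Hilbe et al. (2014) showed that such a strategy can pin the opponents' mean payoff exactly when $r\le n/(n-2)$. Hilbe et al. also derived critical alliance sizes for payoff control. We use their pinning idea and claim no novelty for the thresholds as conditions for pinning. Pinning alone gives nobody a reason to cooperate. Our contribution is to turn it into a unique cooperative equilibrium, and to show that beyond the threshold every strategy fails, whatever its memory.

Third, the leader needs very little. Unique implementation in teams usually relies on individual payments (Segal 2003; Winter 2004). Our leader can only contribute to the common pot, and she need not know who defected. With a finite horizon, deposits can make cooperation an equilibrium (Salizzoni et al. 2026), and reciprocating players can produce a unique equilibrium with declining contributions (Ambrus and Pathak 2011). Here there is no last stage from which to argue backwards. Commitment has also been studied algorithmically in finitely repeated games (Collina, Arunachaleswaran, and Kearns 2022), and against the followers' worst equilibrium in continuous time (Li, Zhang, and Zhu 2026). We know of no earlier characterization of forcing in the infinitely repeated PGG.

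## Repeated Multiplayer Games with a Leader

In each stage $t=0,1,\dots$, each of $n$ players cooperates or defects. A player with $k$ cooperating opponents earns $R_{c,k}$ by cooperating and $R_{d,k}$ by defecting. Throughout, the stage game is a *symmetric prisoner's dilemma*:

- **(D1)** $R_{c,k}$ and $R_{d,k}$ are nondecreasing in $k$.
- **(D2)** $R_{d,k}>R_{c,k}$ for all $k$.
- **(D3)** Full cooperation is the unique maximizer of the total payoff.

The PGG is the case $R_{c,k}=r(k+1)/n-1$ and $R_{d,k}=rk/n$, with $1<r<n$. We write $R=R_{c,n-1}$ for the payoff of full cooperation and $H=R_{d,n-1}-R_{c,0}$ for the range of the stage payoffs. By (D1) and (D2), defectors earn more than cooperators in the same stage:
$$R_{d,k}>R_{c,k-1}\qquad(1\le k\le n-1).\tag{1}$$

A leader controls $m$ players, where $1\le m\le n-1$, and may correlate their moves. The other $N=n-m$ players are followers. In each stage the leader chooses the number $z\in\{0,\dots,m\}$ of her players who cooperate. Simultaneously, follower $j$ chooses $x_j\in\{0,1\}$, where $1$ means cooperation. With $y=\sum_jx_j$, his stage payoff $u_j(z,x)$ is $R_{c,z+y-1}$ if $x_j=1$ and $R_{d,z+y}$ otherwise. Let $\bar u(z,y)$ be the mean stage payoff of the followers. It is nondecreasing in $z$.

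**Definition 1.** The *free-riding payoff* and the *stand-alone payoff* are
$$F=R_{d,m},\qquad S=\max_{0\le y\le N}\bar u(0,y).$$

When $z=0$, the leader's players earn at least as much as any follower, so (D3) gives $S<R$. In the PGG we have $F=rm/n$ and $S=\max\{0,\,rN/n-1\}$. Hence
$$S-F\ \text{ has the same sign as }\ r(n-2m)-n.\tag{2}$$

All past actions are public. For a discount factor $\delta\in(0,1)$, follower $j$ maximizes
$$U_j=\mathbb E\sum_{t\ge0}\delta^tu_j(z_t,x_t),$$
and $\pi_j=(1-\delta)U_j$ is his average payoff. Only Theorem 2 also allows $\delta=1$. In that case $\pi_j$ is the expected upper limit of the mean stage payoff.

The leader publicly commits to a strategy $\sigma$, which may be randomized and may depend on the whole history. This defines a game $\Gamma(\sigma)$ among the followers, in which her moves are chance moves. An *equilibrium* always means a subgame perfect equilibrium of $\Gamma(\sigma)$ in behavior strategies, with no restriction on memory. For $\delta<1$, equilibria exist (Fudenberg and Levine 1983) and the one-shot deviation principle applies.

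To model collusion, we fix a partition of the followers into *alliances*. Each alliance acts as one player and maximizes the mean payoff of its members. The followers know the partition. Unless stated otherwise, all alliances are singletons.

We call $\sigma$ a *counting strategy* if it depends only on the past pairs $(z_t,y_t)$. A counting strategy has *bounded recall* if, for some $\ell\ge1$, its mixed action from stage $\ell$ on is a fixed function of the last $\ell$ pairs. The memory-one strategies of Li and Hao are of this kind.

## Cooperation Forcing Strategy

**Definition 2 (Cooperation Forcing Strategy).** A strategy $\sigma$ is *cooperation forcing* at $\delta$ if, in every equilibrium of $\Gamma(\sigma)$, all $n$ players cooperate in all stages with probability one. It is *collusion-proof* if this holds for every partition of the followers into alliances.

We begin with a necessary condition that exposes the main obstacle: a follower may defect today merely because he expects somebody else to defect tomorrow.

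**Proposition 1.** *In the PGG with $N\ge2$ and $r\le2$, no counting strategy with bounded recall is cooperation forcing at any $\delta\in(0,1)$.*

*Proof.* Suppose that $\sigma$ has recall $\ell$ and is forcing. Then it plays $z=m$ as long as everybody has always cooperated.

From stage $\ell$ on, $\Gamma(\sigma)$ is a finite stochastic game whose states record only counts. It has a stationary equilibrium in which all followers use the same strategy. Indeed, as in Fink (1964), Kakutani's theorem applies to the correspondence sending a common stationary strategy to one follower's stationary optimal replies. In every state this equilibrium pays all followers equally. The common payoff is nonnegative, because defectors earn at least zero.

Let the followers play this equilibrium after every history of length at least $\ell$ that contains a defection. Suppose the first defection occurs at a stage $t\ge\ell$ and involves $k$ followers. Counted from that stage, each defector gets an amount $\omega(k)$ independent of $t$, and each other follower gets $\omega(k)-1$. Moreover, $\omega(1)\ge r(n-1)/n>R$. We now specify play at the defection-free histories of length at least $\ell$.

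*Case 1: $\omega(k)\ge\omega(k-1)-1$ for some $k\in\{2,\dots,N\}$.* Take the largest such $k$, and let followers $1,\dots,k$ defect. None of them gains by cooperating. By maximality of $k$, no other follower gains by defecting.

*Case 2: there is no such $k$.* Let follower 1 alone defect at even stages and follower 2 alone at odd stages. Nobody gains by joining the defector, since $\omega(2)<\omega(1)-1$. If the designated defector cooperates instead, he gets $R+\delta(\omega(1)-1)$. This is at most $\omega(1)$, because $R=r-1\le1$ gives
$$(1-\delta)\omega(1)\ge(1-\delta)R\ge R-\delta.$$

In both cases, backward induction over the first $\ell$ stages completes an equilibrium. In it somebody defects by stage $\ell$, a contradiction. ∎

Our construction has two parts. The first is a way of ending the followers' strategic interaction while paying them all a chosen lump sum. The second is a clock that prevents pre-emptive defection. Put $\Lambda=6nH$.

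**Definition 3 (Settlement).** A *settlement* is a family $(\tau_q)_{q\in[0,1]}$ of finite-state counting strategies, independent of $\delta$, with the following properties.

1. There is $\delta_1<1$ such that, for all $\delta\in(\delta_1,1)$ and all $q$, the only equilibrium of $\Gamma(\tau_q)$ is defection by all followers after every history.
2. This equilibrium gives each follower $U_j=V_0+q\Delta$, where $V_0$ and $\Delta$ do not depend on $q$.
3. As $\delta\to1$, we have $\Delta\to\Lambda$ and $(1-\delta)V_0\to v$ for some $v<R$.

The settlement is *collusion-proof* if property 1 holds for every partition into alliances.

Permanent defection by the leader does not in general have property 1, since the followers may sustain cooperation among themselves. She must cancel their gains from doing so. The next lemma does this with a variant of the equalizer strategies, using a discounted form of Akin's (2012) telescoping identity.

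**Lemma 1.** *If $S<F$, there is a collusion-proof settlement consisting of memory-one strategies.*

*Proof.* Fix $v$ with $S<v<\min\{F,R\}$. For $z\in\{0,m\}$ and $0\le y\le N$, choose numbers $b(z,y)$ such that $b(z,0)=R_{d,z}$,
$$b(z,y)>\bar u(z,y)\quad(1\le y\le N),\qquad b(z,y)<R_{d,z+y}\quad(1\le y<N),\tag{3}$$
and
$$v-\Lambda\le b(0,y)\le v\le b(m,y)\le v+\Lambda.\tag{4}$$
Such numbers exist. By (1), we have $\bar u(z,y)<R_{d,z+y}$ for $1\le y<N$. For $y\ge1$, take $b(0,y)$ slightly above $\bar u(0,y)\le S$. For $1\le y<N$, take $b(m,y)$ slightly below $R_{d,m+y}\ge F$. Finally, take $b(m,N)$ slightly above $\bar u(m,N)=R$.

The strategy $\tau_q$ plays only $z=0$ and $z=m$. It plays $z=m$ with probability $q$ in the first stage, and with probability
$$p(z,y)=\frac zm+\frac{v-b(z,y)}{\Lambda}$$
after the outcome $(z,y)$. By (4), this is a probability.

Let $V(q)$ be a follower's discounted payoff when all followers always defect. It is affine in $q$, say $V(q)=V_0+q\Delta$, and it satisfies
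$$V(z/m)=R_{d,z}+\delta V(p(z,0))\qquad(z\in\{0,m\}).$$
Put $G=F-R_{d,0}>0$. Solving these two equations and letting $\delta\to1$ gives
$$\Delta=\frac{G}{1-\delta+\delta G/\Lambda}\to\Lambda,\qquad (1-\delta)V_0=R_{d,0}+\frac{\delta\Delta}{\Lambda}(v-R_{d,0})\to v.$$

It remains to prove property 1. Define
$$b_\delta(z,y)=V(z/m)-\delta V(p(z,y))=R_{d,z}+\frac{\delta\Delta}{\Lambda}\bigl(b(z,y)-R_{d,z}\bigr).$$
Then $b_\delta(z,0)=R_{d,z}$, and $b_\delta$ satisfies (3) for $\delta$ close to 1. Since $V$ is affine, $\mathbb E\,V(z_{t+1}/m)=\mathbb E\,V(p(z_t,y_t))$ under any play of the followers. The sum $\mathbb E\sum_t\delta^tb_\delta(z_t,y_t)$ therefore telescopes to $V(q)$, and
$$U_j=V(q)+\mathbb E\sum_{t\ge0}\delta^t\bigl[u_j(z_t,x_t)-b_\delta(z_t,y_t)\bigr].$$
Call the bracket the *surplus* of $j$. If $y_t=0$, all surpluses are zero. If $y_t\ge1$, then (3) shows that the surpluses have a negative sum, while every defector's surplus is positive.

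Every alliance can secure a nonnegative surplus by always defecting. In an equilibrium, the total expected discounted surplus is therefore nonnegative, which forces $y_t=0$ almost surely for all $t$. Every subgame has the form $\Gamma(\tau_{q'})$, so all followers defect after every history.

Conversely, suppose one alliance deviates from permanent defection. The other followers have nonnegative surpluses and the total is nonpositive, so the alliance does not gain. ∎

When $S=F$ there is no room to choose $v$ as above. For a single leader in the PGG, a direct estimate takes its place.

**Lemma 2.** *In the PGG with $m=1$, $n\ge4$ and $r=n/(n-2)$, there is a settlement.*

*Proof.* Here $N\ge3$ and $a:=r/n=1/(N-1)$. Fix an integer $K\ge\Lambda/a$. In each of the stages $0,\dots,K-1$, the strategy $\tau_q$ contributes independently with probability $q\Lambda/(Ka)$. In stage $K$ it contributes surely. Afterwards it contributes with probability $1-y/N$, where $y$ refers to the previous stage.

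Consider a subgame $h$ starting at stage $K$ or later, in which the leader is about to contribute with probability $q'$. Put $a'=a(1-\delta/N)$. Counting time from $h$,
$$U_j=aq'+\frac{\delta a}{1-\delta}+\mathbb E\sum_{t\ge0}\delta^t(a'y_t-x_{j,t}).\tag{5}$$
Since $a'<1$, permanent defection is an equilibrium of this subgame.

Now fix any equilibrium. Let $\hat x_j(h)$ be the probability that $j$ cooperates at $h$, and let $\hat y(h)=\sum_j\hat x_j(h)$. Let $Y$ be the supremum of $\hat y$ over all subgames starting at stage $K$ or later. By always defecting, $j$ makes the last term of (5) at least $a'(\hat y(h)-\hat x_j(h))$. Summing over $j$ gives
$$a'(N-1)\,\hat y(h)\le(Na'-1)\,\mathbb E\sum_{t\ge0}\delta^ty_t.$$
We have $a'(N-1)=1-\delta/N$ and $Na'-1=(1-\delta)/(N-1)$. Hence $(1-\delta/N)Y\le Y/(N-1)$. As $1-\delta/N>2/3>1/(N-1)$, it follows that $Y=0$.

The followers' actions before stage $K$ do not affect the leader, so backward induction gives defection in those stages too. Finally, $\Delta=(\Lambda/K)\sum_{t<K}\delta^t\to\Lambda$, and $(1-\delta)V_0=\delta^Ka\to a<2a=R$. ∎

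We now add the clock. Given a settlement, put
$$\gamma=\frac{R-v}{2},\qquad L=\left\lceil\frac{5nH}{\gamma}\right\rceil.$$
Call stage $t$ a *checkpoint* if $L$ divides $t$, and *ordinary* otherwise. Let $\chi_t$ be $1$ at checkpoints and $0$ at ordinary stages.

**Definition 4 (Checkpoint Strategy).** The leader plays $z=m$ up to and including the first stage $t$ with $y_t<N$, which we call the *breach*. From stage $t+1$ on she plays $\tau_q$, where
$$q=\frac{y_t+2n\chi_t}{3n}.$$

A breach is thus treated more leniently at a checkpoint. A follower who wants to defect will wait for one. Everybody can then rely on cooperation between consecutive checkpoints, which makes it better still to wait for the next one.

**Lemma 3.** *Given a settlement, for all $\delta<1$ close enough to 1 the checkpoint strategy is cooperation forcing and induces a unique equilibrium. If the settlement is collusion-proof, this holds for every partition into alliances.*

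*Proof.* Fix a partition for which property 1 of Definition 3 holds. Put
$$\kappa=\frac{\delta\Delta}{3n},\qquad A=R_{c,0}+\delta V_0,\qquad\alpha=A+3nH,\qquad\beta=A+8nH.$$
As $\delta\to1$, we have $\kappa\to2H$ and $(1-\delta)\beta\to v$. Take $\delta>\delta_1$ so large that
$$\tfrac32H\le\kappa\le\tfrac52H,\qquad(1-\delta)\beta\le R-\gamma.\tag{6}$$

Fix an equilibrium. Play after a breach is determined by Definition 3. A breach at stage $t$ therefore gives follower $j$, counted from that stage,
$$u_j(m,x_t)+\delta V_0+\kappa(y_t+2n\chi_t).\tag{7}$$
Here $0\le u_j-R_{c,0}\le H$ and $0\le y_t\le n-2$. By (6), the quantity (7) lies in $[A,\alpha)$ at an ordinary stage and in $[\alpha,\beta)$ at a checkpoint.

For each $t$ there is exactly one breach-free history of length $t$. Let $W_t^C$ be the equilibrium payoff of alliance $C$ from that history. Put $\varphi(W)=R+\delta W$, so that $C$ gets $\varphi(W_{t+1}^C)$ if nobody defects at stage $t$.

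*Claim.* Suppose that $t$ is ordinary and $\varphi(W^C_{t+1})\ge\alpha$, or that $t$ is a checkpoint and $\varphi(W^C_{t+1})\ge\beta$. Then all members of $C$ cooperate at the breach-free history of length $t$.

To see this, compare full cooperation by $C$ with an action in which $k\ge1$ of its members defect. If everybody outside $C$ cooperates, full cooperation is strictly better by the bounds on (7). If somebody outside $C$ defects, there is a breach either way. Full cooperation then raises the last term of (7) by $\kappa k>H$ and lowers the first by at most $H$. It is again strictly better, which proves the claim.

By (6), $\varphi(W)\ge W+\gamma$ whenever $W\le\beta$. Since $\varphi$ is increasing,
$$\varphi(W)\ge\min\{W,\beta\}+\gamma\quad\text{for all }W.\tag{8}$$

Let $T\ge L$ be a checkpoint. Every alliance can cause a breach at $T$, so $W_T^C\ge\alpha$ for all $C$. We proceed backwards through $i=1,\dots,L$. Suppose that
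$$W^C_{T-i+1}\ge\min\{\alpha+(i-1)\gamma,\ \beta\}\quad\text{for all }C,$$
as is the case for $i=1$. By (8),
$$\varphi(W^C_{T-i+1})\ge\min\{\alpha+i\gamma,\ \beta\}.$$
The right side is at least $\alpha$. For $i=L$ it equals $\beta$, since $L\gamma\ge5nH=\beta-\alpha$. By the claim, nobody defects at stage $T-i$. Hence $W^C_{T-i}=\varphi(W^C_{T-i+1})$, and the induction continues.

As $T$ was arbitrary, everybody cooperates at every breach-free history. An equilibrium exists, and we have determined its play after every history, so it is unique. ∎

**Theorem 1.** *If $S<F$, there is a finite-state counting strategy, independent of $\delta$, that is cooperation forcing and collusion-proof for all $\delta<1$ close enough to 1. In the PGG with $m=1$ and $S=F$, the same holds without the assertion about collusion.*

*Proof.* For $S<F$, combine Lemmas 1 and 3. In the second case, (2) gives $r=n/(n-2)$, and $r<n$ gives $n\ge4$. Combine Lemmas 2 and 3. ∎

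As a case study, take $n=3$, $m=1$ and $r=2$, the game of Li and Hao's experiments. By Proposition 1, none of their strategies is forcing in the discounted game. However, $S=1/3<2/3=F$. We have $H=5/3$ and $\Lambda=30$. In Lemma 1 we may take $v=1/2$, with $b(0,\cdot)=(0,\frac12,\frac12)$ and $b(1,\cdot)=(\frac23,1,\frac32)$. The leader's probabilities of contributing in the settlement are then as follows.

| Leader's previous move | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|
| contributed | $179/180$ | $59/60$ | $29/30$ |
| did not contribute | $1/60$ | $0$ | $0$ |

Checkpoints occur every $L=100$ stages, and the settlement starts with $q=(y_t+6\chi_t)/9$. During the settlement the leader contributes *less* when the followers contribute more. This removes their means of rewarding one another, and with it all equilibria but one.

## Limits of Forcing on Self-Sufficient Players

When $S>F$, the roles are reversed: the followers can cancel whatever the leader does. They contribute more when she contributes less, so that her rewards and punishments have no effect on their payoffs.

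Our construction uses Blackwell's (1956) approachability condition to keep promised payoffs inside a self-generating ball (Abreu, Pearce, and Stacchetti 1990; Fudenberg, Levine, and Maskin 1994). The resulting profile is related to the ex post perfect equilibria of Carroll (2021) and Krasikov and Lamba (2023), which are equilibria for every sequence of stage games. In our setting the followers do not see the leader's current move before acting, and her later moves may respond to theirs.

For $s\in\mathbb R^N$, let $|s|$ be the Euclidean norm and let $s_\Sigma=\sum_js_j$. Let $e_j$ be the $j$th unit vector. Put
$$\theta=\min_{1\le k\le n-1}(R_{d,k}-R_{c,k-1})\in(0,H],\qquad\eta=\frac{\theta}{8nH}.$$

**Lemma 4.** *Suppose that $F<w<S$, and put $g(z,x)=(u_j(z,x)-w)_{j=1}^N$. There are $\lambda>0$ and a map $s\mapsto x(s)\in\{0,1\}^N$ such that*
$$s\cdot g(z,x(s))\ge\lambda|s|\quad\text{for all }s\in\mathbb R^N\text{ and }z\in\{0,\dots,m\},$$
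*and $x(s)=0$ whenever $s_\Sigma\le-\eta|s|$.*

*Proof.* We have $N\ge2$, since $N=1$ would give $S=R_{d,0}\le F$. Choose $y^*$ with $\bar u(0,y^*)=S$. Ties between coordinates are broken by index.

*Case 1: $s_\Sigma\le-\eta|s|$.* No follower cooperates. Then
$$s\cdot g=s_\Sigma(R_{d,z}-w)\ge\eta(w-F)|s|.$$

*Case 2: $s_\Sigma\ge\eta|s|>0$.* The $y^*$ followers with the smallest coordinates cooperate. By (1), the vectors $s$ and $g$ are similarly ordered. Chebyshev's sum inequality gives
$$s\cdot g\ge s_\Sigma\bigl(\bar u(z,y^*)-w\bigr)\ge\eta(S-w)|s|.$$

*Case 3: $|s_\Sigma|<\eta|s|$.* Only the follower $j$ with the smallest coordinate cooperates. The absolute values of the negative coordinates sum to
$$\tfrac12\Bigl(\sum_i|s_i|-s_\Sigma\Bigr)\ge\tfrac12(1-\eta)|s|\ge\tfrac14|s|.$$
Hence $-s_j\ge|s|/(4n)$, and
$$s\cdot g=s_\Sigma(R_{d,z+1}-w)-s_j(R_{d,z+1}-R_{c,z})\ge-\eta H|s|+\frac{\theta|s|}{4n}=\eta H|s|.$$

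Thus $\lambda=\eta\min\{w-F,\,S-w,\,H\}$ works in all three cases. ∎

**Theorem 2.** *Suppose that $S>F$, and let $w\in(F,S)$. There is $\delta_0<1$ such that, for each $\delta\in[\delta_0,1]$, the followers have a pure strategy profile with the following property. Against every strategy $\sigma$ of the leader, it is an equilibrium of $\Gamma(\sigma)$ and gives each follower $\pi_j=w$. In particular, no strategy is cooperation forcing at any $\delta\in[\delta_0,1]$.*

*Proof.* Take $g$, $\lambda$ and $x(\cdot)$ from Lemma 4.

*Constants.* The set $\{s:|s|\le1,\ s_\Sigma\ge-\eta|s|\}$ is compact. It does not contain $-e_j$, which is the only point of the unit ball with $j$th coordinate $-1$. So there is $\xi\in(0,1]$ such that
$$s_j\ge-1+\xi\quad\text{for all }j,\text{ whenever }|s|\le1\text{ and }x(s)\ne0.\tag{9}$$
Choose $\varepsilon>0$ so small that $\varepsilon H\le\xi/2$ and
$$\rho:=\sqrt{\max\{0,\,1-2\varepsilon\lambda\}+\varepsilon^2nH^2}<1.$$
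Put $\delta_0=\max\{\rho,\,1-\xi/2\}$ and fix $\delta\in[\delta_0,1]$.

*The profile.* The followers keep a public state $s$, initially $0$. In state $s$ they play $x(s)$. If $x(s)\ne0$ and exactly one follower $j$ deviates, the next state is $s'=-e_j$. In all other cases it is
$$s'=\frac{s-\varepsilon\,g(z,x(s))}{\delta},$$
where $z$ is the leader's realized move.

The state stays in the unit ball. Indeed, for $|s|\le1$, Lemma 4 gives
$$|s-\varepsilon g(z,x(s))|^2\le|s|^2-2\varepsilon\lambda|s|+\varepsilon^2nH^2\le\rho^2\le\delta^2.$$
The second inequality holds because the middle expression is convex in $|s|\in[0,1]$.

*Incentives.* Consider a stage in which all followers other than $j$ comply, and let $u_j$ be the realized payoff of $j$. We claim that, for every $z$,
$$\varepsilon(u_j-w)+\delta s'_j\le s_j,\tag{10}$$
with equality if $j$ also complies.

- If $j$ complies, equality is the definition of $s'$.
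- If $x(s)=0$ and $j$ deviates, then $s'$ is unchanged, and $u_j$ falls from $R_{d,z}$ to $R_{c,z}$.
- If $x(s)\ne0$ and $j$ deviates, the left side is at most $\varepsilon H-\delta\le-1+\xi$. By (9), this is at most $s_j$.

Now start from any history, with state $s$, and suppose that all followers other than $j$ comply from then on. Summing (10) with weights $\delta^t$ gives, along every realization of play,
$$\sum_{t=0}^{T-1}\delta^t(u_{j,t}-w)\le\frac{s_j-\delta^Ts_{j,T}}{\varepsilon},$$
with equality if $j$ complies throughout. Here $s_{j,T}\in[-1,1]$ is the $j$th coordinate of the state after $T$ stages.

For $\delta<1$, compliance therefore yields $U_j=w/(1-\delta)+s_j/\varepsilon$, and no deviation yields more. For $\delta=1$, the mean payoff converges to $w$ under compliance and has upper limit at most $w$ under any deviation. These statements hold for every sequence of moves of the leader, so the profile is an equilibrium of every $\Gamma(\sigma)$.

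At the initial state $s=0$, each follower gets $\pi_j=w<S<R$. The outcome is therefore not permanent full cooperation. ∎

The theorem also determines the payoff that the leader can guarantee to her followers. In the limit, no strategy improves on unconditional cooperation.

**Corollary 1.** *If $S>F$, then*
$$\lim_{\delta\uparrow1}\ \sup_\sigma\ \inf_{\text{equilibria of }\Gamma(\sigma)}\ \frac1N\sum_j\pi_j=F.$$

*Proof.* If the leader always plays $z=m$, each follower secures $F$ by always defecting. The upper bound is Theorem 2 with $w\downarrow F$. ∎

For the PGG, the two theorems combine as follows.

**Corollary 2.** *Fix a PGG with $n\ge3$ and $1<r<n$. For all $\delta<1$ close enough to 1, the following hold.*

1. *A single player has a cooperation forcing strategy if and only if $r\le n/(n-2)$.*
2. *A leader controlling $m$ players has a collusion-proof forcing strategy if $m>n(r-1)/(2r)$. She has no forcing strategy if $m<n(r-1)/(2r)$.*
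3. *If $m=1$, $n\ge4$ and $r>n/2$, every strategy of the leader admits an equilibrium in which the expected discounted average number of contributors, the leader included, is less than $(n-1)/(n-3)$.*

*Proof.* Parts 1 and 2 follow from (2) and Theorems 1 and 2.

For part 3, put $a=r/n$. Since $r>n/2\ge n/(n-2)$, we have $S>F=a$. Take the equilibrium of Theorem 2, and let $X$ be the average number of contributors. In each stage,
$$\bar u(z,y)=a(z+y)-y/N\ge(a-1/N)(z+y).$$
Hence $X\le wN/(aN-1)$. As $w\downarrow a$, this bound tends to $aN/(aN-1)$. That number is less than $(n-1)/(n-3)$, because $aN>(n-1)/2>1$. It suffices to fix $w$ close enough to $a$. ∎

Part 3 applies to every cooperation enforcing strategy of Li and Hao when $n\ge4$. In a large group, such a strategy makes full cooperation the best long-run outcome for every opponent, yet it leaves an equilibrium with barely more than one contribution per stage, or fewer. No other strategy of a single player avoids this.

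## Conclusions and Future Work

Against patient opponents who discount the future, committed players can force cooperation when the opponents earn more by free riding on them than by standing alone. They cannot when the opponents earn less. For one player in the public goods game, the exact condition is $r\le n/(n-2)$. Enforcing and forcing are therefore possible in disjoint parameter ranges as soon as $n\ge4$.

Several questions remain. We have settled the tie $S=F$ only for a single leader in the PGG, and there only without collusion. Our impossibility theorem covers undiscounted payoffs, but our forcing strategy uses bounded lump sums and so relies on discounting. That strategy also never returns to cooperation after a breach, and it would be useful to know how much of Theorem 1 survives implementation errors. Finally, Lemma 4 uses the symmetry of the followers, and we do not know the corresponding criterion when their costs or productivities differ.

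## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Akin, E. 2012. Stable cooperative solutions for the iterated prisoner's dilemma. arXiv:1211.0969.

Ambrus, A., and Pathak, P. A. 2011. Cooperation over finite horizons: A theory and experiments. *Journal of Public Economics* 95.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Boerlijst, M. C.; Nowak, M. A.; and Sigmund, K. 1997. Equal pay for all prisoners. *American Mathematical Monthly* 104.

Carroll, G. 2021. Dynamic incentives in incompletely specified environments. Working paper.

Collina, N.; Arunachaleswaran, E. R.; and Kearns, M. 2022. Efficient Stackelberg strategies for finitely repeated games. arXiv:2207.04192.

Fink, A. M. 1964. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28.

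Fudenberg, D., and Levine, D. 1983. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31.

Fudenberg, D.; Levine, D.; and Maskin, E. 1994. The folk theorem with imperfect public information. *Econometrica* 62.

Fudenberg, D., and Maskin, E. 1986. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54.

Hilbe, C.; Wu, B.; Traulsen, A.; and Nowak, M. A. 2014. Cooperation and control in multiplayer social dilemmas. *PNAS* 111. See also arXiv:1404.2886.

Krasikov, I., and Lamba, R. 2023. Uncertain repeated games. Working paper.

Li, J.; Zhang, J.; and Zhu, Z. 2026. Stackelberg games with a robust leader. arXiv:2607.21890.

Li, K., and Hao, D. 2019. Cooperation enforcement and collusion resistance in repeated public goods games. In *Proceedings of AAAI*. arXiv:1811.06126.

Pan, L.; Hao, D.; Rong, Z.; and Zhou, T. 2015. Zero-determinant strategies in iterated public goods game. *Scientific Reports* 5. arXiv:1402.3542.

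Press, W. H., and Dyson, F. J. 2012. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *PNAS* 109.

Salizzoni, G.; Mergoni Cecchelli, D.; Plumb, E.; Kamgarpour, M.; and Ashkenazi-Golan, G. 2026. Refundable deposits: How to restore cooperation in finitely repeated games. arXiv:2608.27536.

Segal, I. 2003. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory* 113.

Winter, E. 2004. Incentives and discrimination. *American Economic Review* 94.
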